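# A short proof of the rate of convergence of a rank-based wavelet estimator of copula densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Genest, Masiello and Tribouley states that, over Besov balls, a linear wavelet estimator computed from ranks estimates a bivariate copula density at the rate available when the margins are known. An elementary proof is given here for both the integrated and the pointwise squared error. The scaling function need only be compactly supported and Lipschitz. The proof combines one inequality for the projection kernel with the moments of a binomial variable. For twice continuously differentiable scaling functions, it is also shown that the intermediate bound used in the original preprint fails in the uniform form stated there, but holds under an additional Hölder-type condition of order 1/2 on the density.

*Key words:* Besov spaces; Copulas; Nonparametric estimation; Ranks; Wavelets.

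## 1 Introduction

A copula describes the dependence between random variables separately from their individual distributions. If $X$ and $Y$ have continuous distribution functions $F$ and $G$, their copula is the distribution function of $(F(X),G(Y))$ (Sklar, 1959). It is assumed throughout to have a square-integrable density $c$.

Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, write $R_i$ and $S_i$ for the ranks of $X_i$ and $Y_i$, and set

$$Z_i=(U_i,V_i)=(F(X_i),G(Y_i)),\qquad \tilde Z_i=(R_i/n,\,S_i/n).$$

The points $Z_i$ are independent with density $c$, but only the dependent points $\tilde Z_i$ are observed. Genest et al. (2008) proposed to apply a linear wavelet estimator to the latter. Their main result, Theorem 2, says that this substitution preserves the usual rate of convergence over Besov balls. All references to their statements are to the first version of their preprint.

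Their argument counts the observations that affect each coefficient, truncates with the Dvoretzky–Kiefer–Wolfowitz inequality, and expands the scaling function to an order that grows as the regularity of $c$ decreases. Nine products of such expansions are then estimated, once for square-integrable densities and again for bounded ones.

This paper replaces that analysis with two observations.

1. The error caused by moving $Z_i$ to $\tilde Z_i$ is at most a polynomial in the displacement, multiplied by an integrable weight that depends on $Z_i$ alone.
2. A second moment involves only two observations at a time. Given these two, their weights are fixed and their ranks are shifted binomial variables.

The outcome is a single pointwise inequality that serves both loss functions. No Taylor expansion, truncation or empirical process bound is needed.

Several authors have studied related questions. Autin et al. (2010) treat linear and thresholded estimators with continuously differentiable wavelets, for bounded densities and at rates carrying a logarithmic factor. Lipschitz bounds on the effect of ranks appear in Cheng and Huang (2016, Lemma 2), Akakpo (2016, Proposition 2) and Seck and Mamane (2023, proof of Theorem 3.1). Those bounds grow too fast with the resolution level to give the theorem considered here. The weight in the first observation avoids this loss by keeping track of localization.

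The individual devices are classical. Domination of a wavelet projection kernel by a convolution kernel is standard in density estimation (Kerkyacharian and Picard, 1992; Härdle et al., 1998). The weight is handled as in Peetre's inequality. Conditioning so that a rank becomes a sum of independent indicators is familiar from the theory of rank statistics (Hájek, 1968).

Notation is set in Section 2 and the rates are stated in Section 3. Section 4, which the main proof does not use, examines the sharper intermediate bound claimed in Theorem 1 of Genest et al. (2008). Section 5 comments on boundary effects. The theorems are proved in the Appendix.

## 2 Mathematical framework

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. Both are real-valued, bounded and supported in $[0,L]$. With the usual normalization, $\int\phi=1$ and $\sum_{k\in\mathbb Z}\phi(t-k)=1$; see Härdle et al. (1998). For $j\ge0$ and $k=(k_1,k_2)\in\mathbb Z^2$, put

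$$\phi_{jk}(u,v)=2^j\phi(2^ju-k_1)\,\phi(2^jv-k_2).$$

Replacing one or both factors $\phi$ by $\psi$ gives three wavelets $\psi^{(e)}_{jk}$, $e\in\{1,2,3\}$. The functions $\phi_{0k}$ and $\psi_{jk}^{(e)}$, $j\ge0$, form an orthonormal basis of $L_2(\mathbb R^2)$.

Extend $c$ by zero outside the unit square, and let $\alpha_{jk}=\int c\,\phi_{jk}$ and $\beta^{(e)}_{jk}=\int c\,\psi^{(e)}_{jk}$. The trends $c_j=\sum_k\alpha_{jk}\phi_{jk}$ satisfy

$$c_{j+1}-c_j=\sum_{k,e}\beta^{(e)}_{jk}\psi^{(e)}_{jk}. \tag{1}$$

The rank-based estimator at level $j$ and its counterpart for known margins are

$$\tilde c_j=\sum_k\Big\{\frac1n\sum_{i=1}^n\phi_{jk}(\tilde Z_i)\Big\}\phi_{jk},\qquad \hat c_j=\sum_k\Big\{\frac1n\sum_{i=1}^n\phi_{jk}(Z_i)\Big\}\phi_{jk}.$$

Note that $E\hat c_j=c_j$. In terms of $N=2^j$ and the projection kernel $\Lambda(y,z)=\sum_k\phi_{0k}(y)\phi_{0k}(z)$, one has

$$\tilde c_j(x)=\frac{N^2}{n}\sum_{i=1}^n\Lambda(Nx,N\tilde Z_i),\qquad \hat c_j(x)=\frac{N^2}{n}\sum_{i=1}^n\Lambda(Nx,NZ_i). \tag{2}$$

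Let $|\cdot|$ denote the maximum norm on $\mathbb R^2$. The letter $K$ stands for a constant that may change from line to line and, unless otherwise indicated, depends only on the wavelet basis. For fixed $y$, at most $(L+1)^2$ terms contribute to $\Lambda(y,\cdot)$. Hence, if $\phi$ is Lipschitz,

$$|\Lambda(y,z)|\le K\,\mathbf 1\{|y-z|\le L\},\qquad |\Lambda(y,z+t)-\Lambda(y,z)|\le K|t|. \tag{3}$$

Regularity is measured by the size of the coefficients. Write $\alpha_0=(\alpha_{0k})_k$ and $\beta_j=(\beta^{(e)}_{jk})_{k,e}$. A copula density belongs to the Besov ball $B^p_s(M)$ if

$$\|\alpha_0\|_{\ell^p}\le M\quad\text{and}\quad\|\beta_j\|_{\ell^p}\le M\,2^{-j(s+1-2/p)}\quad\text{for all } j\ge0. \tag{4}$$

This is the ball with third Besov index equal to infinity, which contains the balls with any other third index.

## 3 Rates of convergence

For a fixed point $x_0\in(0,1)^2$, the two risks of interest are

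$$\mathrm{MISE}(f,g)=E\int_{(0,1)^2}(f-g)^2,\qquad \mathrm{PTW}(f,g)=E\big[\{f(x_0)-g(x_0)\}^2\big].$$

The first result gives the same bound for the error due to ranks and for the ordinary sampling error. It requires no smoothness of $c$.

**Theorem 1.** *Suppose that $\phi$ is Lipschitz and that $2^{2j}\le n$. For every square-integrable copula density $c$,*

$$\mathrm{MISE}(\tilde c_j,\hat c_j)+\mathrm{MISE}(\hat c_j,c_j)\le K\|c\|_2^2\,\frac{2^{2j}}n .$$

*If $c$ is bounded, the same inequality holds for $\mathrm{PTW}$, with $\|c\|_\infty$ in place of $\|c\|_2$.*

Balancing this bound against the approximation error gives the main theorem.

**Theorem 2.** *Suppose that $\phi$ is Lipschitz. Let $M>0$ and $p\in[1,\infty]$. Put $s^*=s$ if $p\ge2$ and $s^*=s+1-2/p$ if $p\le2$, and assume that $s^*>0$. Define $j^*$ by*

$$2^{j^*}\le n^{1/(2+2s^*)}<2^{j^*+1}.$$

*There is a constant $K$, depending only on the basis and on $s$, $p$ and $M$, for which the following statements hold for every $n\ge1$.*

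*(a) For all $c\in B^p_s(M)$,*

$$\mathrm{MISE}(\tilde c_{j^*},c)\le K\,n^{-s^*/(1+s^*)}.$$

*(b) Let $p=\infty$. For all $c\in B^\infty_s(M)$ and $x_0\in(0,1)^2$,*

$$\mathrm{PTW}(\tilde c_{j^*},c)\le K\,n^{-s/(1+s)}.$$

*This bound also holds for every copula density $c\le M$ that is continuous at $x_0$ and satisfies*

$$|\beta_{jk}^{(e)}|\le M2^{-j(s+1)}\quad\text{whenever } j\ge j^*\text{ and }\psi_{jk}^{(e)}(x_0)\neq0. \tag{5}$$

Theorem 2 of Genest et al. (2008) assumes that $\phi$ has $m>1+1/s^*$ derivatives. Then $m\ge2$, so $\phi'$ is continuous with compact support and $\phi$ is Lipschitz. Their theorem is therefore contained in the one above, over the whole range of $s$ and $p$. Like theirs, the present statement is an upper bound on the risk. The reason for including the local condition (5) is explained in Section 5.

## 4 An illustration of the cost of ranks

Theorem 1 of Genest et al. (2008) asserts more than Theorem 1 above. If $\phi$ has $m$ derivatives and $2^j\le(n/\log n)^{1/2-1/(2m)}<2^{j+1}$, it claims that

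$$\mathrm{MISE}(\tilde c_j,\hat c_j)\vee\mathrm{PTW}(\tilde c_j,\hat c_j)\le K\,\frac{2^{2j}}n\Big(\frac{2^{2j}}n+2^{-j}\Big)\log n, \tag{6}$$

with $K$ depending only on $\phi$ and on $\|c\|_2$ or $\|c\|_\infty$. In this generality, (6) is false. The next result identifies the missing term.

For $x=(u,v)\in[0,1]^2$, define the vectors

$$\Delta(x)=\frac1n\sum_{r=1}^n\big(\mathbf 1\{U_r\le u\}-u,\ \mathbf 1\{V_r\le v\}-v\big),\qquad b_j(x)=N^2\int\nabla\Lambda(Nx,Nz)\,c(z)\,dz,$$

where $\nabla\Lambda$ is the gradient of $\Lambda$ in its second argument.

**Theorem 3.** *Suppose that $\phi$ is twice continuously differentiable and that $2^{2j}\le n$. For every square-integrable copula density $c$,*

$$\mathrm{MISE}(\tilde c_j-\hat c_j,\ 2^jb_j\cdot\Delta)\le K\|c\|_2^2\,\frac{2^{2j}}n\Big(\frac{2^{2j}}n+2^{-j}\Big).$$

*If $c$ is bounded, the same inequality holds for $\mathrm{PTW}$, with $\|c\|_\infty$ in place of $\|c\|_2$.*

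The two examples below keep these assumptions on $\phi$ and $j$.

**Regular densities.** One has $E\{b_j(x)\cdot\Delta(x)\}^2\le|b_j(x)|^2/n$. Moreover, $\int\nabla\Lambda(y,z)\,dz=0$, so

$$|b_j(x)|\le KN^2\int_{|t|\le L/N}|c(x+t)-c(x)|\,dt .$$

If $\|c(\cdot+t)-c\|_2\le M|t|^{1/2}$ for all $t$, Minkowski's inequality gives $\int|b_j|^2\le KM^22^{-j}$. The MISE part of (6) then holds without the logarithm, with a constant that also depends on $M$. The same is true of the PTW part if $c$ is bounded and $|c(x_0+t)-c(x_0)|\le M|t|^{1/2}$ for all $t$.

**Oscillating densities.** Because $\int\phi=1$, there is a power of two $q\ge4L$ such that, with $\theta=2\pi/q$,

$$a=\int\phi(t)\cos(\theta t)\,dt\ne0 .$$

For $N=2^j\ge2q$, consider the copula density

$$c(u,v)=1+\tfrac12\sin(\theta Nu)\cos(\theta Nv),\qquad u,v\in(0,1).$$

Its norms $\|c\|_2^2=17/16$ and $\|c\|_\infty=3/2$ do not depend on $j$. For $x\in Q=[1/4,3/4]^2$, the function $z\mapsto\Lambda(Nx,Nz)$ is supported inside the unit square. The first coordinate of $b_j(x)$ is therefore $B(Nx)$, where

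$$B(y)=\frac12\int\frac{\partial\Lambda}{\partial z_1}(y,z)\sin(\theta z_1)\cos(\theta z_2)\,dz .$$

The function $B$ is continuous and has period $q$ in each variable. It is not identically zero, since orthonormality and integration by parts give $\int B\,\phi_{00}=-\theta a^2/2$. As $N/2$ is a multiple of $q$, the number $\kappa=\int_QB(Nx)^2dx$ is positive and does not depend on $j$.

Since $c\ge1/2$, the formula $\operatorname{var}(\xi)=\min_tE(\xi-t)^2$ shows that a variance under $c$ is at least half the corresponding variance under independence. Thus, for $x=(u,v)\in Q$,

$$n\,E\{b_j(x)\cdot\Delta(x)\}^2\ge\tfrac12\,u(1-u)B(Nx)^2\ge\tfrac3{32}B(Nx)^2 .$$

By Theorem 3 and the triangle inequality, these densities satisfy

$$\liminf\ \frac n{2^{2j}}\,\mathrm{MISE}(\tilde c_j,\hat c_j)\ge\frac{3\kappa}{32}>0\qquad\text{as } j\to\infty\text{ and }2^{2j}/n\to0 .$$

For $m\ge2$, the level prescribed in (6) meets both conditions, while the right-hand side of (6) is $o(2^{2j}/n)$. This disproves (6). It also shows that the order of the bound on $\mathrm{MISE}(\tilde c_j,\hat c_j)$ in Theorem 1 cannot be improved uniformly in $c$.

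## 5 Discussion

To obtain the rate in Theorem 2, it is enough that the error due to ranks be of the same order as the sampling error. Showing that it is of smaller order requires cancellation and some regularity of $c$. The weaker statement survives taking absolute values term by term, which accounts for the brevity of its proof.

The extension of $c$ by zero follows Genest et al. (2008), but it creates a jump along the border and makes (4) restrictive. In particular, an element of $B_s^\infty(M)$ would be continuous on the plane, which is incompatible with uniform margins. Condition (5) is what gives part (b) its content. Suppose that $\psi$ is orthogonal to polynomials of degree at most $s$, and that $L2^{-j^*}$ is less than the distance from $x_0$ to the border. Subtracting a Taylor polynomial then shows that (5) holds uniformly over any Hölder ball of order $s$ on the unit square.

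For the integrated error, the jump can be avoided with the boundary-adapted bases of Cohen et al. (1993). The proof of part (a) uses only orthonormality, a count of the coefficients at each level, and the validity of (3) uniformly in the level. It therefore applies to Lipschitz bases of that kind, from their coarsest level onward.

## Appendix

### A.1 Proof of Theorem 1

Fix $x\in(0,1)^2$ and recall that $N^2\le n$. Let $w(z)=(1+|z|)^{-3}$, whose integral over $\mathbb R^2$ is $4$, and introduce

$$T_i=N|\tilde Z_i-Z_i|,\qquad W_i=N^2w(Nx-NZ_i),\qquad \bar c(x)=E(W_i).$$

The function $\bar c$ is the convolution of $c$ with $N^2w(N\,\cdot)$, so $\|\bar c\|_r\le4\|c\|_r$ for all $r\in[1,\infty]$. Because $1=\|c\|_1\le\|c\|_2\le\|c\|_\infty$, the function $\gamma=\bar c+\bar c^{\,2}$ satisfies

$$\int\gamma\le20\|c\|_2^2,\qquad \sup\gamma\le20\|c\|_\infty^2. \tag{7}$$

Both parts of Theorem 1 thus follow from the inequality

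$$E\{\tilde c_j(x)-\hat c_j(x)\}^2+\operatorname{var}\{\hat c_j(x)\}\le K\frac{N^2}n\,\gamma(x). \tag{8}$$

The variance term is immediate. By (3), $\Lambda(y,z)^2\le Kw(y-z)$, whence

$$\operatorname{var}\{\hat c_j(x)\}\le\frac{N^4}n\,E\{\Lambda(Nx,NZ_1)^2\}\le K\frac{N^2}n\,\bar c(x).$$

The other term is handled in two steps.

#### First step: Separating displacement from position

By (3), the difference $\Lambda(y,z+t)-\Lambda(y,z)$ is at most $K|t|$ in absolute value, and it vanishes unless $|y-z|\le L+|t|$. In the latter case $1+|y-z|\le(1+L)(1+|t|)$, that is,

$$1\le(1+L)^3(1+|t|)^3\,w(y-z). \tag{9}$$

Consequently, for all $y,z,t\in\mathbb R^2$,

$$|\Lambda(y,z+t)-\Lambda(y,z)|\le K(|t|+|t|^4)\,w(y-z).$$

Inserting this bound in (2) gives

$$|\tilde c_j(x)-\hat c_j(x)|\le\frac Kn\sum_{i=1}^n(T_i+T_i^4)\,W_i. \tag{10}$$

#### Second step: Conditioning on two observations

In the following lemma, $i$ and $\ell$ range over $\{1,\dots,n\}$ and may be equal.

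**Lemma 1.**

*(a) For each integer $d\ge1$, there is a constant $K_d$, depending only on $d$, such that $E(T_i^{2d}\mid Z_i,Z_\ell)\le K_d\,(N^2/n)^d$.*

*(b) If $\eta_1,\dots,\eta_n$ are non-negative random variables and $\delta$ is a constant such that $E(\eta_i^2\mid Z_i,Z_\ell)\le\delta$ for all $i$ and $\ell$, then*

$$E\Big(\frac1n\sum_{i=1}^n\eta_iW_i\Big)^2\le\delta\,\gamma(x).$$

Since $N^2/n\le1$, part (a) with $d=1$ and $d=4$ shows that $\eta_i=T_i+T_i^4$ satisfies the hypothesis of part (b) with $\delta=KN^2/n$. In view of (10), this proves (8). ∎

### A.2 Proof of Lemma 1

(a) Almost surely,

$$R_i-nU_i=\sum_{r=1}^n\big(\mathbf 1\{U_r\le U_i\}-U_i\big).$$

The terms with $r\in\{i,\ell\}$ contribute at most $2$ in absolute value. Given $(Z_i,Z_\ell)$, the others are independent, centered and bounded by $1$. When the $2d$-th power of their sum is expanded, a product has zero conditional mean unless each of its indices is repeated. Such a product involves at most $d$ distinct indices, so there are at most $d^{2d}n^d$ of them. Hence

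$$E\{(R_i-nU_i)^{2d}\mid Z_i,Z_\ell\}\le K_d\,n^d .$$

The same holds for $S_i-nV_i$. Multiplying by $(N/n)^{2d}$ gives the claim.

(b) The product $W_iW_\ell$ is a non-negative function of $(Z_i,Z_\ell)$, and $2\eta_i\eta_\ell\le\eta_i^2+\eta_\ell^2$. Therefore

$$E(\eta_i\eta_\ell W_iW_\ell)\le\delta\,E(W_iW_\ell).$$

If $i\ne\ell$, then $E(W_iW_\ell)=\bar c(x)^2$. If $i=\ell$, then $E(W_i^2)\le n\,\bar c(x)$, because $W_i\le N^2\le n$. Sum over $i$ and $\ell$ and divide by $n^2$. ∎

### A.3 Proof of Theorem 2

Here $K$ may also depend on $s$, $p$ and $M$. The choice of $j^*$ ensures that $2^{2j^*}\le n$ and

$$\frac{2^{2j^*}}n+2^{-2j^*s^*}\le K\,n^{-s^*/(1+s^*)}. \tag{11}$$

Write $\tilde c_{j^*}-c=(\tilde c_{j^*}-\hat c_{j^*})+(\hat c_{j^*}-c_{j^*})+(c_{j^*}-c)$. By Theorem 1 and (11), it suffices to bound the relevant norm of $c$ by $K$ and the last term by $K2^{-j^*s^*}$.

(a) As $c$ vanishes outside the unit square, $\alpha_0$ has at most $K$ non-zero entries and $\beta_j$ has at most $K2^{2j}$. If $p\le2$, then $\|\beta_j\|_{\ell^2}\le\|\beta_j\|_{\ell^p}$. If $p\ge2$, Hölder's inequality gives $\|\beta_j\|_{\ell^2}\le K2^{j(1-2/p)}\|\beta_j\|_{\ell^p}$. In both cases (4) yields $\|\beta_j\|_{\ell^2}\le K2^{-js^*}$, and likewise $\|\alpha_0\|_{\ell^2}\le K$. By Parseval's identity,

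$$\|c\|_2\le K,\qquad\|c-c_{j^*}\|_2\le K2^{-j^*s^*}.$$

(b) At any point, at most $3(L+1)^2$ wavelets of level $j$ are non-zero, and each is bounded by $K2^j$. If $c\in B_s^\infty(M)$, it follows from (1) that $\|c_{j+1}-c_j\|_\infty\le K2^{-js}$, and similarly $\|c_0\|_\infty\le K$. The trends thus converge uniformly to the continuous version of $c$, with $\|c\|_\infty\le K$ and $\|c-c_{j^*}\|_\infty\le K2^{-j^*s}$.

Under the local hypotheses, $\|c\|_\infty\le M$, and (5) gives $|c_{j+1}(x_0)-c_j(x_0)|\le K2^{-js}$ for $j\ge j^*$. Furthermore, $c_j(x_0)\to c(x_0)$ by continuity at $x_0$, the first bound in (3), and the identity $\int\Lambda(y,z)\,dz=1$. Summing over $j\ge j^*$ gives $|c(x_0)-c_{j^*}(x_0)|\le K2^{-j^*s}$. ∎

This completes the proof of the main theorem. The remaining subsection is needed only for Section 4.

### A.4 Proof of Theorem 3

Keep the notation of A.1 and put $\Gamma_i=N^2\nabla\Lambda(Nx,NZ_i)$. Then

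$$E(\Gamma_i)=b_j(x),\qquad|\Gamma_i|\le KW_i\,\mathbf 1\{|Z_i-x|\le L/N\},\qquad\tilde Z_i-Z_i=\Delta(Z_i).$$

One has $\tilde c_j(x)-\hat c_j(x)-Nb_j(x)\cdot\Delta(x)=\rho_1+\rho_2+\rho_3$, where

$$\begin{aligned}
\rho_1&=\tilde c_j(x)-\hat c_j(x)-\frac Nn\sum_i\Gamma_i\cdot\Delta(Z_i),\\
\rho_2&=\frac Nn\sum_i\Gamma_i\cdot\{\Delta(Z_i)-\Delta(x)\},\\
\rho_3&=\frac Nn\sum_i\{\Gamma_i-b_j(x)\}\cdot\Delta(x).
\end{aligned}$$

*The term $\rho_1$.* The remainder $\Lambda(y,z+t)-\Lambda(y,z)-\nabla\Lambda(y,z)\cdot t$ is bounded by $K|t|^2$ and vanishes unless $|y-z|\le L+|t|$. By (9),

$$|\rho_1|\le\frac Kn\sum_i(T_i^2+T_i^5)W_i .$$

Lemma 1 gives $E(\rho_1^2)\le K(N^2/n)^2\gamma(x)$.

*The term $\rho_2$.* Here $|\rho_2|\le Kn^{-1}\sum_i\eta_iW_i$, with

$$\eta_i=N\,|\Delta(Z_i)-\Delta(x)|\ \mathbf 1\{|Z_i-x|\le L/N\}.$$

Given $(Z_i,Z_\ell)$, each coordinate of $n\{\Delta(Z_i)-\Delta(x)\}$ is a sum of at most two terms bounded by $1$ and at most $n$ independent centered terms, each of variance at most $|Z_i-x|$. Hence

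$$E(\eta_i^2\mid Z_i,Z_\ell)\le K\frac{N^2}{n^2}\Big(1+\frac nN\Big)\le K\frac Nn .$$

Lemma 1(b) gives $E(\rho_2^2)\le K(N/n)\gamma(x)$.

*The term $\rho_3$.* This is a sum of two expressions of the form $Nn^{-2}(\sum_iA_i)(\sum_iD_i)$. In each, the pairs $(A_i,D_i)$ are independent, identically distributed and centered, with $|D_i|\le1$ and $E(A_i^2)\le KN^2\bar c(x)$. Expanding the square,

$$E\Big(\sum_iA_i\sum_iD_i\Big)^2=nE(A_1^2D_1^2)+n(n-1)\big[E(A_1^2)E(D_1^2)+2\{E(A_1D_1)\}^2\big]\le3n^2E(A_1^2).$$

Thus $E(\rho_3^2)\le K(N^2/n)^2\gamma(x)$.

Adding the three bounds and applying (7) proves the theorem. ∎
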